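# Divergence of the relaxation time at the Almeida–Thouless line of the $p$-spin interaction Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the relaxation time $\tau$ of the equilibrium spin autocorrelation diverges as the continuous part of the Almeida–Thouless line is approached from the replica symmetric side. The results hold for heat-bath dynamics, $p\ge2$ and non-zero field, with the thermodynamic limit taken first. Where the break point $x$ is below one, as it is on the whole line for $p=2$, we prove dynamic scaling and $\tau\sim\mathrm{const}\,\varepsilon^{-1/a}$. Here $\varepsilon$ measures the distance to the line and $\Gamma(1-a)^2/\Gamma(1-2a)=x$. On a transversal approach to a tricritical point $x=1$, which exists for every $p\ge3$, we prove instead that $\ln\tau\sim\mathrm{const}\,\varepsilon^{-1/4}$.

---

In 2001, Gillin and Sherrington (GS) [1], correcting de Oliveira and Fontanari [2], calculated the break point $x$ with which replica symmetry breaking begins on the Almeida–Thouless (AT) line of the model
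$$\mathcal H=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}-h\sum_i\sigma_i.\tag{1}$$
Here $\sigma\in\{\pm1\}^N$, and the couplings are independent centred Gaussians of variance $p!J^2/2N^{p-1}$. GS observed that near the line the static equations barely depend on $x$. We prove that this same number decides how the relaxation time diverges there.

Fix $p\ge2$, and put $\xi(u)\doteq\frac12\beta^2J^2u^p$, $\Delta\doteq\xi'(q)$ and $k\doteq\xi''(q)$. Let $b$ be Gaussian with mean $\beta h$ and variance $\Delta$. A *point* is a triple $(\beta,h,q)$ with $h>0$ that satisfies the replica symmetric (RS) equation
$$q=E\tanh^2b.\tag{2}$$
With $S_j\doteq E\operatorname{sech}^jb$, define
$$\varepsilon\doteq\frac{1-kS_4}{k^2S_6},\qquad x\doteq\frac{2(S_4-S_6)}{S_6}+\frac{(p-2)S_4}{2kqS_6}>0.\tag{3}$$
The AT line is $\varepsilon=0$, and $x$ is the expression of GS. We call a point *critical* if $\varepsilon=0$ and $x\le1$, and *tricritical* if moreover $x=1$.

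One more coefficient is needed. Let $dX_t=\tanh X_t\,dt+dW_t$ with $X_0=b$, and let $\gamma(t)\doteq E\tanh^2X_t$. With $w=\operatorname{sech}^2X_t$, Itô's formula gives
$$\gamma'=Ew^2,\qquad\gamma''=E(4w^2-6w^3),\qquad\gamma'''=E(16w^2-96w^3+90w^4).\tag{4}$$
We define $c$ by the resulting expansion
$$\Lambda(u)\doteq q+u-\gamma\big(\xi'(q+u)-\Delta\big)=k^2S_6\big[\varepsilon u+(1-x)u^2+cu^3+O(u^4)\big].\tag{5}$$

In heat-bath dynamics each spin is resampled at rate one from its conditional Gibbs law. Start from the Gibbs measure and let $R(\sigma,\sigma')\doteq N^{-1}\sum_i\sigma_i\sigma_i'$. We study
$$\phi(t)\doteq\lim_{N\to\infty}R(\sigma(0),\sigma(t))-q,\qquad\frac1\tau\doteq-\lim_{t\to\infty}\frac{\ln\phi(t)}t.\tag{6}$$
Each theorem below concerns a sequence of points. It includes the assertion that, apart from finitely many of them, the first limit exists in probability and is deterministic, and that $0<\tau<\infty$.

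**Theorem 1.** *Let points with $\varepsilon>0$ converge to a critical point with break point $x_*<1$. Define $a\in(0,\frac12)$ by*
$$\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=x,\tag{7}$$
*and let $a_*$ be its limit. There is an $A>0$, depending only on the critical point, such that with $t_\varepsilon\doteq(A/\varepsilon)^{1/a}$,*
$$\frac{\phi(ut_\varepsilon)}\varepsilon\to g(u)\quad(u>0),\qquad\tau\sim\frac{t_\varepsilon}{\omega_*}.\tag{8}$$
*Here $g$ is the unique completely monotone solution of*
$$\frac d{du}\int_0^ug(u-y)g(y)\,dy+g(u)=x_*g(u)^2,\qquad g(u)\sim u^{-a_*}\quad(u\to0),\tag{9}$$
*and $\omega_*\in(0,\infty)$ is the supremum of those $\omega$ for which $x_*\omega\int_0^\infty e^{\omega u}g(u)^2du\le\frac14$.*

**Theorem 2.** *At a tricritical point $c>0$. Let points with $\varepsilon>0$ converge to such a point, with $c$ denoting its value there. Suppose that $1-x\ge-\theta\sqrt{c\varepsilon}$ for a fixed $\theta<2$, and put $\mathcal P(u)\doteq\varepsilon u+(1-x)u^2+cu^3$. Then*
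$$\ln\tau\sim\frac\pi{\sqrt6}\int_0^\infty\frac{du}{\sqrt{\mathcal P(u)}},\qquad\ln t\sim\frac\pi{\sqrt6}\int_{\phi(t)}^\infty\frac{du}{\sqrt{\mathcal P(u)}},\tag{10}$$
*the latter whenever $t\to\infty$ with $t\le\tau$. In particular, if $1-x=o(\sqrt\varepsilon)$, as on any path transversal to the AT line, then*
$$\ln\tau\sim\Gamma(\tfrac14)^2\sqrt{\frac\pi{24}}\;(c\varepsilon)^{-1/4}.\tag{11}$$

The condition $\theta<2$ keeps $\mathcal P$ away from acquiring a positive root. We shall see that Theorem 1 applies at every point of the AT line of the Sherrington–Kirkpatrick (SK) model $p=2$ with $h>0$, and that both theorems have instances for every $p\ge3$. The spectral gap of the finite system is at most $1/\tau+o(1)$ in probability. We do not prove a matching lower bound for that gap, and we do not treat the broken side of the line.

Laws of this form have long been expected. Sompolinsky and Zippelius [3] found a varying exponent along the AT line by perturbation theory for soft spins. Equations (7) and (9) belong to mode-coupling theory [4], in which Götze and Sjögren [5] formally derived laws like (10) at higher-order singularities. The spherical model was analysed in [6]. Caltagirone *et al.* [7] proposed the general identification of the exponent parameter with the break point, and Szamel [8] gives a non-rigorous cavity treatment of SK Glauber dynamics.

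On the rigorous side there are finite-time limits for Glauber dynamics from initial conditions independent of the couplings [9], and for spherical models from Gibbs initial conditions [10]. The time scale $N^{2/3}$ at the zero-field SK critical point is obtained in [11]. To our knowledge neither divergence above has a published proof.

We first establish replica symmetry and derive a single-spin equation for $\phi$. We then reduce it, with controlled errors, to a quadratic convolution equation. This equation has a comparison principle, which gives the scaling laws. Continuing it to negative values of the Laplace variable locates $\tau$.

**Lemma 1 (statics on the line).**

*(a) On the AT line, $\beta h\le\Delta$ implies $x<1$.*

*(b) At a critical point $\Lambda(u)>0$ for all $u>0$, and $c>0$ if $x=1$.*

*(c) At a critical point with $p\ge3$, either $2E\tanh b-1>-q$ or $pq^{p-1}+(p-1)q^p>1$.*

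*Proof.* Put $n=p-1$, $\vartheta=\beta h/\Delta$ and $\mu=-\gamma''/\gamma'$. The inequality $\Lambda>0$ reads $\gamma(t)^n<q^n(1+t/\Delta)$ for $t>0$. The AT condition $n\Delta S_4=q$ says that the two sides are tangent at $0$. The sign of $(\gamma^n)''$ is that of $n-1-\mu\gamma/\gamma'$. Hence $1-x$ has the sign of $\mu\gamma/\gamma'-(n-1)$ at $t=0$, and if this vanishes then $c$ has the sign of $(\mu\gamma/\gamma')'(0)$.

The density of $|X_t|$ is proportional to $f_t(y)\cosh y$, where $\partial_tf=\frac12f''$ and $f_0=e^{-y^2/2\Delta}\cosh(\vartheta y)/\cosh y$. Let $E^*$ be the average over $y>0$ with weight $f_t\operatorname{sech}^3y$. Put $U=\tanh^2y$ and $\bar U=E^*U$. By (4),
$$\mu=2-6\bar U,\qquad\mu'+\mu^2=-2+36\bar U+72\bar U^2-90E^*U^2.\tag{12}$$

Suppose first that $\vartheta\le1$. As in [12], $f_t$ decreases on $y>0$, so $\bar U\le\frac14$ and $\mu\ge\frac12$. At fixed $\Delta$ the ratio $q/S_4$ increases with $\vartheta$. At $\vartheta=1$, the bound $\operatorname{sech}y\ge e^{-y^2/2}$ gives $S_j\ge e^{-\Delta/2}(1+(j-1)\Delta)^{-1/2}$. Therefore
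$$n=\frac q{\Delta S_4}\le\sqrt{1+3\Delta}\,\frac{e^{\Delta/2}-1}\Delta+\frac{\sqrt{1+3\Delta}}{2+\Delta}.$$
The first term increases with $\Delta$, and is below $1.30$ at $\Delta=1$ and below $2.28$ at $\Delta=2$. The second is always below $0.68$. Thus $\Delta>2(1-1/n)$ for every integer $n\ge1$.

It follows that $\mu\gamma/\gamma'=\mu n\Delta>n-1$ at $t=0$, which is (a). Integrating
$$\gamma'(t)\le S_4e^{-t/2}<S_4(1+t/\Delta)^{1/n-1}$$
gives (b). For $n\ge2$ we also have $1-q=\int_0^\infty\gamma'\le2S_4<q/(n-1)$. So $q>1-1/n$ and $q^n>\frac14$, which gives the second alternative in (c).

Now take a critical point with $\vartheta>1$. Then $p\ge3$, since the SK line lies in $\vartheta<1$ [12, Proposition 5.3], and so $\mu(0)>0$. Part (b) follows if $\mu\gamma/\gamma'$ has positive derivative whenever it is positive, that is, if
$$\mu'+\mu^2+\mu\gamma'/\gamma>0\qquad\text{whenever }\bar U<\tfrac13.\tag{13}$$

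Call a function on $y>0$ unimodal if it first rises and then falls, either part being allowed to be empty. The functions $f_0/\cosh\kappa y$ for $0\le\kappa\le1$, and $f_0\cosh^\kappa y$ for real $\kappa$, are unimodal, because their logarithmic derivatives divided by $\tanh y$ decrease. So is $f_0e^{\kappa y^2}$, because $(\vartheta\tanh\vartheta y-\tanh y)/y$ decreases.

The heat kernel on even functions is totally positive. By variation diminishing [13], a unimodal ratio of two positive even solutions remains unimodal. Hence $f_t/\cosh\kappa y$ is unimodal for $0\le\kappa\le1$, and so is $f_te^{\kappa y^2}$ for $\kappa>0$ (for $\kappa\ge1/2t$ it is increasing). The latter fact says that $-f_t'/(yf_t)$ is non-decreasing once it is positive. The same then holds for $-f_t'/(f_t\tanh y)$, so $f_t\cosh^\kappa y$ is unimodal for $\kappa>0$.

If $f_t/f$ is unimodal and $f$ gives the same $\bar U$, the difference of the two probability densities has signs $-,+,-$. Replacing $f_t$ by $f$ therefore increases the average of every convex function of $U$.

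For $\frac14\le\bar U<\frac13$ use $f=\cosh\kappa y$ with $\kappa^2=1-2\mu$. This eigenfunction of the heat flow has the same $\mu$ and has $\mu'=0$. So (12) gives $\mu'\ge0$ for $f_t$, and (13) holds.

For $\bar U<\frac14$ use $f=\operatorname{sech}^\kappa y$ with $\kappa=1/\bar U-4$. Under this weight $U$ has a beta law with first parameter $\frac12$ and second moment $3\bar U^2/(1+2\bar U)$. We obtain
$$\mu'+\mu^2\ge-\mu\,\frac{1-13\bar U+24\bar U^2}{1+2\bar U},\qquad\frac\gamma{\gamma'}=E^*\frac U{(1-U)^2}\le\frac{\bar U(1-2\bar U)}{(1-3\bar U)(1-5\bar U)},$$
the second for $\bar U<\frac15$. The first fraction is negative on $[\frac1{10},\frac14]$. For $\bar U<\frac1{10}$ it is below one, while $\gamma'/\gamma>1$. This proves (13).

At $t=0$ the beta comparison is available for all $\bar U<\frac13$. It gives
$$\frac{1-q}{S_4}=E^*\frac1{1-U}\le\frac{1-2\bar U}{1-3\bar U}<\frac2\mu.$$
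Since $\mu q/S_4\ge n-1\ge1$, we get $q>\frac13$. Pairing $b$ with $-b$ shows that $E\tanh b\ge q$ when $\vartheta\ge1$. The first alternative in (c) follows. ∎

For each $\Delta>0$ exactly one $\beta h>0$ solves $n\Delta S_4=q$. Indeed, $q<\Delta S_4$ at $h=0$ by the Gaussian Poincaré inequality, and $q/S_4$ increases to infinity with positive derivative. For large $\Delta$ the solution has $\vartheta<1$, since $S_4\le e^{-\Delta/2}$ at $\vartheta=1$, and so $x<1$. On the other hand $x\ge(p-2)/(2n\Delta)$. Tricritical points therefore exist for all $p\ge3$, whereas $x<1$ throughout for $p=2$.

At fixed $\beta h$ we have $\partial_\Delta\ln\beta^2=1/\Delta-n(3S_4-2S_2)/q$, which is positive on the line. So $(\Delta,\beta h)$ are smooth local coordinates for temperature and field, and $\varepsilon$ is comparable to the distance from the line.

From now on we follow a sequence as in Theorem 1 or 2, discarding finitely many terms when necessary. By (5) and continuity, $\Lambda>0$ on $(0,1-q]$ along the sequence, and Lemma 1(c) persists. The letter $K$ denotes constants that may change from line to line.

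**Lemma 2 (replica symmetry).** *At these points the overlap of two independent Gibbs samples tends to $q$ in probability.*

*Proof.* The results quoted here concern free energies, with or without constraints. They are unaffected by the $O(1)$ difference between the covariance of $\beta\mathcal H$ and $N\xi(R)$.

By [14, Theorem 2], $\delta_q$ is the Parisi measure if its mean squared local magnetisation at level $r$ is at least $r$ for $r<q$, and at most $r$ for $r>q$. For $r>q$ this quantity is $r-\Lambda(r-q)$. For $r\le q$ it is a power series in $\xi'(r)$ with non-negative coefficients. It is thus convex, with value $q$ and slope $kS_4\le1$ at $q$. The criterion holds, and by the Parisi formula [15] $N^{-1}E\ln Z$ tends to the RS value $F$.

The limit is convex in $(\beta J,\beta h)$ and is touched from above by the RS functional at fixed $q$. It is therefore differentiable here. Hence $E\langle R^p\rangle\to q^p$, and the magnetisation concentrates at $E\tanh b$.

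For even $p$ and $h>0$, overlaps a fixed distance below the support of the Parisi measure have exponentially small probability [14, Theorem 7]. This completes the even case.

For odd $p$ it suffices to exclude overlaps $u>q$. Apply the Guerra–Talagrand interpolation ([16, §15.7], [14, Theorem 3]) to pairs with $R=u$, using overlap levels $q,u$ and Parisi parameters $0,\frac12,1$. It bounds their free energy by
$$2F-\lambda u+2E\ln E\Big[\big(\cosh\lambda+\tanh^2X_{\xi'(u)-\Delta}\,\sinh\lambda\big)^{1/2}\,\Big|\,b\Big]+o(1).$$
Convexity of $\xi$ enters only through $\xi(y)\ge\xi(r)+\xi'(r)(y-r)$, where $r\in\{q,u\}$ and $y$ is the overlap of two configurations in the sum. This inequality holds for $y\ge-q$. Under the second alternative of Lemma 1(c) it holds for all $y\ge-1$.

Under the first alternative, restrict the sum to configurations of magnetisation at least $(1-q)/2$. These carry Gibbs mass tending to one, and all their overlaps are at least $-q$. The restriction is dropped at the decoupled end of the interpolation.

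The bound equals $2F-\lambda\Lambda(u-q)+O(\lambda^2)+o(1)$. Taking $\lambda>0$ small and using Gaussian concentration excludes $u\ge q+\eta$ for each $\eta>0$. ∎

We turn to the dynamics. A completely monotone function has the form $M(t)=\int e^{-\omega t}\rho(d\omega)$, and we call $\inf\operatorname{supp}\rho$ its *edge*. The edge of $\phi$ will be $1/\tau$.

Let $M$ be completely monotone with $M(0)=v\doteq\xi'(1)-\Delta$. Given $b$, consider a single spin with initial value $e_0$ of mean $\tanh b$. At the points $t_1<t_2<\cdots$ of a unit Poisson process it takes new values $e_j$ of mean $\tanh(b+Y_j)$, where
$$Y_j=\zeta(t_j)+ve_{j-1}-\sum_{1\le i<j}(e_i-e_{i-1})M(t_j-t_i).\tag{14}$$
Here $\zeta$ is an independent centred stationary Gaussian process with covariance $M$. Let $\psi_b(t)$ be the autocorrelation of the spin minus $\tanh^2b$, and put $\Psi[M]\doteq E\psi_b$.

Given the update times, the probability of a sequence of values is a Gaussian average of a function with bounded first and second derivatives. By Gaussian interpolation, replacing $M$ by $\bar M$ changes it by at most $K\sum_{i<l}|M-\bar M|(t_l-t_i)$. Summing over sequences and times, we find that $\psi_b(t)$ changes by at most $K\int_0^t|M-\bar M|$ on bounded intervals.

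If $M=\sum_\ell\rho_\ell e^{-\omega_\ell t}$ is a finite sum, the spin is a component of a reversible Markov process $(\sigma,y)$. In it
$$dy_\ell=-\omega_\ell(y_\ell-\sigma\rho_\ell)\,dt+\sqrt{2\omega_\ell\rho_\ell}\,dW_\ell,$$
and $\sigma$ is resampled at rate one in the field $b+Y$, where $Y=\sum_\ell y_\ell$. In equilibrium the variables $\zeta_\ell=y_\ell-\sigma\rho_\ell$ are centred Gaussians of variance $\rho_\ell$, independent of each other and of $\sigma$. Thus $\psi_b$ is completely monotone, and by approximation this holds for every $M$.

Picard iteration and Gronwall's inequality now show that, for each $\delta\ge0$, the equation
$$\phi=e^{-\delta t}\Psi[M],\qquad M=\xi'(q+\phi)-\Delta,\tag{15}$$
has exactly one completely monotone solution with $\phi(0)=1-q$. By compactness and uniqueness it depends continuously on $\delta$ and on the point, uniformly on bounded intervals. We take $\delta=0$ unless stated otherwise.

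**Lemma 3 (the thermodynamic limit).** *At the points of the sequence, the first limit in (6) exists in probability and solves (15).*

*Proof.* All times in this proof are bounded.

*Step 1: a gradient bound.* Take $N+1$ spins and write $-\beta\mathcal H=V(\sigma)+\sigma_0(\beta h+z(\sigma))$. Here $z=G\cdot\Phi$, where $G$ is a standard Gaussian vector independent of $V$. The vector $\Phi$ consists of normalised monomials of degree $p-1$, and $\Phi(\sigma)\cdot\Phi(\sigma')=\xi'(R)+O(1/N)$.

Let $\partial_if$ be half the difference of the values of $f$ at $\sigma_i=\pm1$. For fixed $\sigma$ and a unit vector $u$, both $u\cdot\nabla z$ and $u\cdot\nabla^2V\,u$ are centred Gaussians of variance $O(1/N)$. A union bound over $\sigma$ and a net shows that, with probability tending to one, $|\nabla z|\le K$ and $\|\nabla^2V\|\le K$ everywhere.

The heat-bath generator for $V$ is $\mathcal G=\sum_i(m_i-\sigma_i)\partial_i$, with $m_i=\tanh\partial_iV$ and flip rates $\nu_i=(1-\sigma_im_i)/2$. The matrix $B_{ji}=\partial_jm_i$ satisfies
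$$B_{ji}=(1-m_i^2)\partial_i\partial_jV+O\big((\partial_i\partial_jV)^2\big),\qquad|B_{ji}|\le K\nu_i|\partial_i\partial_jV|.$$
So $\|B\|\le K$ and $\sum_iB_{ji}^2/\nu_i\le K$. With $P_t=e^{t\mathcal G}$ and $u=\nabla P_tf$, completing squares gives
$$(\partial_t-\mathcal G)|u|^2=-2|u|^2+2u\cdot Bu-4\sum_{i,j}\big[\nu_i(\partial_iu_j)^2+\sigma_ju_jB_{ji}\partial_iu_j\big]\le K|u|^2.$$
Hence $\sup|\nabla P_tf|\le K\sup|\nabla f|$. In particular, the matrices $\nabla P_t\sigma/\sqrt N$ and $\nabla P_t\Phi$ have operator norm $O(N^{-1/2})$, as they do at $t=0$.

*Step 2: the cavity system.* Under a reference law $\mathbb P$, let $\sigma(t)$, $t\in\mathbb R$, be stationary for $\mathcal G$ and independent of $G$. Suppose that $|\nabla f|^2=O(1/N)$. Then $f(\sigma(t))$ has variance $O(1/N)$ given $V$ and $\sigma(0)$, by Step 1. It also differs from $f(\sigma(0))$ by $O(1/N)$ in mean square, since its Dirichlet form is $O(1/N)$.

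This applies to $R(\sigma',\cdot)$, to $N^{-1}\sigma\cdot P_t\sigma$ and to $P_u\Phi\cdot P_w\Phi$. Let $C(t)$ be the value of $N^{-1}\sigma\cdot P_t\sigma$ at $\sigma(0)$, which is so far random. Using reversibility for the second relation, we have in $L^2$
$$R(\sigma(u),\sigma(w))=C(|u-w|)+o(1),\qquad(P_u\Phi\cdot P_w\Phi)(\sigma(t))=\xi'(C(u+w))+o(1).\tag{16}$$

Let $\langle\cdot\rangle$ be the Gibbs average for $V$. The full Gibbs law of $\sigma$ has density at least $1/\langle\cosh(\beta h+z)\rangle$ with respect to it, so Lemma 2 holds for $\langle\cdot\rangle$ too. Hence $C(u+w)-q$ is asymptotically the Gram matrix of the vectors $(P_u\sigma-\langle\sigma\rangle)/\sqrt N$.

Since $C$ is $2$-Lipschitz, it converges in law along a subsequence. The limit of $C-q$ is completely monotone by the Bernstein–Widder theorem. In the rest of this proof $M=\xi'(C)-\Delta$.

*Step 3: increments of the cavity field.* At time $t\le u$, let $d_i$ and $d_i^u$ be the changes in $z$ and $P_{u-t}z$ caused by flipping spin $i$. Given the path, they are Gaussian of variance $O(1/N)$. So the time integrals of $\sum_i|d_i|^3$ and $\sum_i|d_i^u|^3$ tend to zero. We claim that under $\mathbb P$, for $t\le u,w$,
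$$\int_0^t\sum_i\nu_id_i^ud_i^w=M(u+w-2t)-M(u+w)+o(1),\tag{17}$$
$$\int_0^t\sum_i\nu_i(1-\nu_i)d_id_i^u=M(u-t)-M(u)+o(1).\tag{18}$$

The integrands are quadratic forms in $G$ of rank $O(N)$ and norm $O(1/N)$, so we may average over $G$. The first then becomes $(\partial_t+\mathcal G)(P_{u-t}\Phi\cdot P_{w-t}\Phi)$. The associated martingale has variance $O(1/N)$, and (17) follows from (16).

For (18), write $2\nu_i(1-\nu_i)=\nu_i+\nu_i(1-2\nu_i)$. Since $|\mathcal G\Phi|\le K$, the Dirichlet form of $\Phi-P_\eta\Phi$ is $O(\eta)$. Cut $[0,t]$ into intervals $[w-\eta,w]$, replace $d_i$ by $d_i^w$ on each, and use (17). The sum telescopes. Letting $\eta\to0$ after $N\to\infty$ gives
$$\int_0^t\sum_i\nu_id_id_i^u=2M(u-t)-2M(u)+o(1).$$

The remaining term involves $\lambda_i=(1-2\nu_i)E_G[d_id_i^u]$, which is $O(1/N)$ and changes sign when spin $i$ flips. Its sum over the jumps differs from $\int\sum_i\nu_i\lambda_i$ by a martingale of variance $O(1/N)$. Time reversal changes the sign of the sum and preserves the integral. The integral therefore tends to zero, which proves (18).

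*Step 4: restoring the spin.* Fix the update times $t_j$ and values $e_j$ of $\sigma_0$, and let $e(t)$ be the resulting step function. Let $\mathbb P^e$ have the initial law of $\mathbb P$ and the heat-bath rates for $V+e(t)z$. These rates are
$$\nu_i+e(t)\nu_i(1-\nu_i)d_i+O(\nu_id_i^2).$$
When $|\nabla z|\le K$ the relative entropy of $\mathbb P^e$ with respect to $\mathbb P$ is bounded. So all the convergences above hold in $\mathbb P^e$-probability.

Apply the martingale central limit theorem to $(P_{u-t}z)(\sigma(t))$, whose covariation and drift are given by (17) and (18). Conditionally on $(V,G,\sigma(0))$, the fields $z(\sigma(t_j))$ are asymptotically Gaussian. Their covariances are $M(|t_j-t_l|)-M(t_j+t_l)$ and their means are
$$(P_{t_j}z)(\sigma(0))+\sum_{0\le i<j}e_i\big[M(t_j-t_{i+1})-M(t_j-t_i)\big],\qquad t_0=0.$$

The true probability of the values $e_j$ is the $\mathbb P^e$-average of
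$$\frac{e^{e_0(\beta h+z(\sigma(0)))}}{\langle2\cosh(\beta h+z)\rangle}\prod_{j\ge1}\frac{1+e_j\tanh(\beta h+z(\sigma(t_j)))}2.$$
The first factor is bounded in $L^2$. Put $b=\beta h+\langle z\rangle$. Overlap concentration and a second moment calculation give $\langle\cosh(\beta h+z)\rangle=e^{v/2}\cosh b+o(1)$.

Given $(V,\sigma(0))$, the Gaussian variables $(P_uz)(\sigma(0))-\langle z\rangle$ have asymptotic covariances $M(u+w)$. They are asymptotically independent of $b$, whose variance tends to $\Delta$. The first factor thus gives $e_0$ the mean $\tanh b$ and shifts these variables by $e_0M(u)$. Adding means and covariances produces exactly (14).

Finally, let $f$ be a bounded continuous function of finitely many of the overlaps $R(\sigma(0),\sigma(u))$ of the full system. Symmetry between sites gives
$$E[\sigma_0(0)\sigma_0(t)f]=E[R(\sigma(0),\sigma(t))f].$$
In the limit this reads $E[(q+\Psi[M](t))f(C)]=E[C(t)f(C)]$. So $C-q$ solves (15) almost surely, and uniqueness makes it deterministic. ∎

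The rest of the paper concerns (15). Write $\tilde f(s)\doteq s\int_0^\infty e^{-st}f(t)\,dt$, continued analytically, and abbreviate $M_j\doteq\widetilde{M^j}$ and $\phi_j\doteq\widetilde{\phi^j}$. With $m=\tanh b$ and $\chi=\operatorname{sech}^2b$, put
$$r_b\doteq\tilde\psi_b-\chi^2M_1+\chi^3M_1^2-2m^2\chi^2M_2.$$

**Lemma 4 (a spin in a slow bath).** *The following hold uniformly in $b$ and $M$, for $v$ in a compact subset of $(0,\infty)$.*

*(a) If $|\arg s|\le5\pi/6$, then $|r_b(s)|\le Ke^{K|b|}(|s|+M_3(|s|))$.*

*(b) There is an $\eta_0>0$ with the following property. If $\omega>0$ is below the edge of $M$ and $\omega+|M_1(-\omega)|<\eta_0$, then the edge of $\psi_b$ exceeds $\omega$, and at $s=-\omega$*
$$|r_b|\le Ke^{K|b|}\big(\omega+|M_1|^3+|M_1M_2|+|M_3|\big).$$

*(c) Let $s>0$ and $M$ vary so that $M_1\to0$, $s=o(M_1^3)$ and $M_j\sim M_1^j$ for $j\le4$. Then*
$$r_b=\tfrac16(16\chi^2-96\chi^3+90\chi^4)M_1^3+o\big(e^{K|b|}M_1^3\big).$$

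*(d) For $s>0$ we have $\tilde\psi_b\ge\chi^2M_1-\chi^3M_1^2+2m^2\chi^2M_2/(1+2v)$.*

*Proof.* By approximation, without lowering the edge, we may take $M$ to be a finite sum. Let $\mathcal L$ be the generator of $(\sigma,y)$. Its Dirichlet form $\mathcal E(F)$ is the sum of a spin part $E\operatorname{Var}(F|y)$ and an Ornstein–Uhlenbeck part. Put $[f]=E[f\,s(s-\mathcal L)^{-1}f]$, so that $\tilde\psi_b=[\sigma-m]$.

Let $\zeta=\sum\zeta_\ell$ and $\hat\zeta=\sum M_1(s+\omega_\ell)\zeta_\ell$. The centred functions
$$F_1=\sum_\ell\frac{s\,y_\ell}{s+\omega_\ell}-mM_1,\qquad F_2=\sum_{\ell,\ell'}\frac{s\,(y_\ell y_{\ell'}-\rho_\ell\delta_{\ell\ell'})}{s+\omega_\ell+\omega_{\ell'}}-M_2$$
do not involve $\sigma$. The operator $1-\mathcal L/s$ maps them to
$$G_1=\zeta+M_1(\sigma-m),\qquad G_2=\zeta^2-v+2\sigma\hat\zeta.$$
With $Z=\int\frac s{s+\omega}M_1(s+\omega)^2\rho(d\omega)$, direct calculation gives
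$$E(\sigma-m)F_1=\chi M_1,\qquad E(\sigma-m)F_2=0,$$
$$EG_1F_1=M_1+\chi M_1^2,\qquad EG_1F_2=2mM_2,\qquad EG_2F_2=2M_2+4Z.$$
Put $w=\sigma-m-\chi\zeta+\chi m(\zeta^2-v)$. Then $w+2\chi m\sigma\hat\zeta=(1+\chi M_1)(\sigma-m)-\chi G_1+\chi mG_2$. Expanding its bracket gives the exact identity
$$(1+\chi M_1)^2\tilde\psi_b=\chi^2M_1(1+\chi M_1)+2m^2\chi^2M_2-4m^2\chi^2Z+[w+2\chi m\sigma\hat\zeta].\tag{19}$$

For $s>0$ we have $[f]=\sup_F\{2EfF-EF^2-\mathcal E(F)/s\}$. Since $Z\le vM_2$, the choice $F=\chi F_1-\chi mF_2/(1+2v)$ proves (d).

Dropping one part of $\mathcal E$ or the other gives three upper bounds:

1. If $E[f|y]=0$, then $[f]\le sEf^2$.
2. If $f=f(\sigma,\zeta)$ has a Hermite expansion in $\zeta$ beginning at degree $j\ge1$ for both values of $\sigma$, then $[f]\le v^{-j}M_jEf^2$.
3. For any coefficients $u_\ell$, $[\sigma\sum u_\ell\zeta_\ell]\le\sum\frac s{s+\omega_\ell}u_\ell^2\rho_\ell$.

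The third gives $[\sigma\hat\zeta]\le Z$. Moreover $Z\le\int\frac s{s+\omega}M_2(s+\omega)\rho(d\omega)=M_3$, because $M_1^2\le M_2$.

The first two combine as follows. Suppose that a polynomial $f(\sigma,\zeta)$, of bounded degree and coefficients, is orthogonal to all polynomials in $Y$ of degree below $j$. Then
$$[f]\le Ke^{K|b|}(s+M_j).\tag{20}$$
To see this, let $\Pi(Y)$ be the projection of $\sigma f$ onto those polynomials, and set
$$f_0=(\sigma-\tanh(b+Y))\cosh^2(b+Y)\,\Pi(Y).$$
Then $E[f_0|y]=0$ and $Ef_0^2\le Ke^{2|b|}$. Also $f-f_0$ is orthogonal to both $Y^i$ and $\sigma Y^i$ for $i<j$, so the second bound applies to it.

With $c_3=4\chi-6\chi^2$ we have
$$\frac{E\,we^{uY/v}}{E\,e^{uY/v}}=\tanh(b+u)-m-\chi u+\chi mu^2=\frac{c_3}6u^3+O(u^4).$$
So (20) applies to $w$ with $j=3$. This proves (a) for $s>0$, since $M_1^3\le M_1M_2\le M_3$. In the sector, $|s/(s+\omega)|\le K|s|/(|s|+\omega)$ and $|1+\chi M_1|\ge\frac12$. The spectral theorem then bounds the last two terms of (19) by the same expressions at $|s|$, and (a) follows.

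For (b), restrict to centred $F$ and put $\mathcal Q(F)=\mathcal E(F)-\omega E\operatorname{Var}(F|\sigma)$. Since $\omega$ is below the edge of $M$, this is the spin part plus a non-negative form that is diagonal in the Hermite basis. The three bounds and (20) therefore hold for
$$[f]'\doteq\omega\sup_F\frac{(EfF)^2}{\mathcal Q(F)},$$
with absolute values taken at $s=-\omega$.

Let $f_0=\chi(\sigma-\tanh(b+Y))/E\operatorname{sech}^2(b+Y)$. Then $Ef_0^2\le K\chi$ uniformly in $b$, because $\operatorname{sech}^2(b+Y)\ge\chi e^{-2|Y|}$. The Hermite expansion of $\sigma-m-f_0$ begins at degree one. Hence
$$[\sigma-m]'\le K\chi(\omega+|M_1|)\le\chi/2$$
if $\eta_0$ is small, and
$$\mathcal E(F)-\omega EF^2=\mathcal Q(F)-\omega\big(E(\sigma-m)F\big)^2/\chi\ge\mathcal Q(F)/2.$$
The same holds for slightly larger $\omega$, so the gap of $\mathcal L$ exceeds $\omega$. Also $|[f]|\le2[f]'$ for centred $f$, and (19) gives (b).

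For (c), write $f\approx f'$ when $[f-f']=o(e^{K|b|}M_1^3)$. Since $M_1(s+\omega)\ge M_1(s)$, we have $M_1^3\le Z\le M_3$ and $[\sigma\hat\zeta-M_1\sigma\zeta]\le Z-M_1^3$. By (20) with $j=2$ and $j=4$ respectively, $M_1\sigma\zeta\approx M_1m\zeta$ and $w\approx\frac{c_3}6(\zeta^3-3v\zeta)$. So in the last term of (19) we may use
$$f=\frac{c_3}6(\zeta^3-3v\zeta)+2\chi m^2M_1\zeta.$$
Dropping the spin part of $\mathcal E$ gives $[f]\le(c_3^2/6+4\chi^2m^4+o(1))M_1^3$.

For the reverse inequality, $M_2\sim M_1^2$ implies $M(t/s)\sim M_1$ for each $t>0$. So there is an $s'=o(s)$ with $v'\doteq\rho[0,s']\sim M_1$. Let $F$ be $f$ with $(\zeta,v)$ replaced by $(\sum_{\omega_\ell\le s'}y_\ell,\,v')$. Both $EfF$ and $EF^2$ equal the upper bound to leading order, and $\mathcal E(F)\le3s'EF^2$. The bound is therefore attained, and expanding (19) gives (c). ∎

We now insert Lemma 4 into (15). Define
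$$Q[f]\doteq f^2-\frac d{dt}(f*f),\qquad D\doteq Q[\phi]-\varepsilon\phi-(1-x)\phi^2.$$
We have $M=k\phi+\frac{(p-2)k}{2q}\phi^2+\cdots$, and $|s|\le K\phi_3(|s|)$ for $|s|\le1$. Averaging Lemma 4(a) over $b$ and dividing by $k^2S_6$ gives
$$\tilde D=x\phi_2-\phi_1^2-\varepsilon\phi_1,\qquad|\tilde D(s)|\le K\phi_3(|s|)\quad(|\arg s|\le5\pi/6).\tag{21}$$
The bound is trivial for $|s|>1$. This is where the coefficient of GS enters the dynamics.

We invert the transform along the arc $|s|=1/t$ and the rays $\arg s=\pm3\pi/4$. There $\phi_3(|s|)\le|s|t\,\phi_3(1/t)$, so
$$D(t)=\frac1{2\pi i}\int e^{st}\tilde D(s)\frac{ds}s,\qquad|D(t)|\le K\phi_3(1/t).\tag{22}$$

We shall often use that $\tilde f(1/t)\asymp t^{-1}\int_0^tf$ for non-increasing $f\ge0$. Let $I(t)\doteq\int_0^t\phi^2$, and define $T_L$ by $\phi(T_L)=L\varepsilon$. The limiting critical point is included in the next lemma, with $T_L=\infty$.

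**Lemma 5 (first estimates).** *We have $\phi(\infty)=0$ and*
$$I(t)\le Kt(\phi(t)+\varepsilon)^2.\tag{23}$$
*For fixed $0<\eta<L$, the ratio $T_\eta/T_L$ is bounded along the sequence. In the setting of Theorem 1 there is an $\alpha>0$ such that $\phi(t)\le K(u/t)^\alpha\phi(u)$ for $1\le u\le t\le T_1$.*

*Proof.* Absorb the bath mode of frequency zero into $b$, which then has the law of $X_{M(\infty)}$. Lemma 4(a), applied to the remaining bath with $s\to0$, gives $q+\phi(\infty)=\gamma(M(\infty))$. (This is immediate if no bath remains.) So $\Lambda(\phi(\infty))=0$, and $\phi(\infty)=0$.

At the critical point $S_4M_1\ge\phi_1$. Lemma 4(d) then gives $KM_1^2\ge M_2\ge s/K$ for small $s>0$. Hence $\int_0^\infty\phi^2=\infty$ there, since otherwise $\phi_1^2=o(s)$. Splitting the integrals at a large fixed time and using continuity of the solution of (15), we obtain
$$\int_0^\infty e^{-st}\phi^3\,dt\le o(1)\int_0^\infty e^{-st}\phi^2\,dt\tag{24}$$
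as $s\to0$ from either side, $\delta\to0$, and the point tends to the critical one. For $s>0$, equation (21) becomes
$$1-\phi_1^2/\phi_2=1-x+\varepsilon\phi_1/\phi_2+o(1).\tag{25}$$

In particular $\phi_2\le K(\phi_1^2+\varepsilon^2)$ for small $s$. Take $s=1/t'$ with $t'=t/\kappa$. Since $\int_0^{t'}\phi\le\sqrt{tI(t')}+t'\phi(t)$,
$$I(t')/t'\le K\big(\kappa I(t')/t'+\phi(t)^2+\varepsilon^2\big).$$
A small fixed $\kappa$ gives (23) for large $t$. For bounded $t$ it is clear.

If $t\le T_\eta$ and $B>1$, then at $s=1/t$
$$\phi_1\ge(1-e^{-B})\phi(Bt),\qquad\phi_2\le(1+K_\eta/B)\phi(t/B)^2.$$
Wherever (25) is bounded below by a positive constant, $\phi(Bt)/\phi(t/B)$ is therefore bounded away from one for a large fixed $B$. This happens on $[T_L,T_\eta]$, by (23). It happens for all large $t\le T_1$ when $x_*<1$. Iteration gives the last two assertions. ∎

Convergence of $\phi$ on the scale $T_1$ would not by itself determine $\tau$, since a very small spectral weight could lie far below $1/T_1$. The next lemma excludes this.

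**Lemma 6 (the edge).** *Along the sequence the following hold.*

*(a) $x\tau^{-1}\int_0^\infty e^{t/\tau}\phi^2dt\le(\frac14+o(1))\varepsilon^2$.*

*(b) Fix $0<\eta<\frac14$. Sufficiently far along the sequence, if $\phi(T)\le\eta\varepsilon$ and $x\omega\int_0^Te^{\omega t}\phi^2dt\le(\frac14-\eta)\varepsilon^2$, then $1/\tau\ge\omega$.*

*(c) $\tau\asymp T_1$.*

*Proof.* For the solution of (15) with $\delta\ge0$, let $B_j(\omega)=\omega\int_0^\infty e^{\omega t}\phi^jdt$. These functions are continuous below the edge of $\phi$, which is also the edge of $M$. Since $\Psi[M]\ge\phi$, Lemma 4(b) and (24) show that, below the edge and while $\omega$ and $B_1$ are small,
$$\varepsilon B_1\le\big(1+O(B_1)+o(1)\big)(B_1^2+xB_2).\tag{26}$$
For $\delta=0$ this is an equality.

Take $\delta=0$. We have $1/\tau\to0$, since $\int\phi^2\to\infty$. By (26) and continuity, $B_1\le2\varepsilon$ for all $\omega<1/\tau$. Hence $xB_2\le(1+o(1))\varepsilon B_1-B_1^2$, which gives (a).

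In (b) the hypotheses force $\omega=O(\varepsilon^2)$. Take $\delta>0$ so small that they hold for the corresponding solution up to factors $1+o(1)$. Its edge $\omega_\delta$ is at least $\delta$.

Suppose that $B_1=\varepsilon/2$ somewhere below $\min(\omega,\omega_\delta)$. Splitting $B_2$ at $T$ gives $xB_2\le(\frac14-\eta+\frac12x\eta+o(1))\varepsilon^2$ there. This contradicts (26), as $x\le1+o(1)$. So $B_1<\varepsilon/2$ on that interval.

By Lemma 4(b), the edge of $\Psi[M]$ is then at least $\min(\omega,\omega_\delta)$. By (15) that edge is $\omega_\delta-\delta$. Hence $\omega_\delta\ge\omega$, so that $\phi(t)\le e^{-\omega t}$. Letting $\delta\to0$ proves (b).

Part (a) gives $\tau\ge T_1/K$. Part (b), with $\eta=\frac18$, $T=T_\eta$ and $\omega$ a small multiple of $1/T$, gives $\tau\le KT_1$ by Lemma 5. ∎

The remaining arguments rest on a comparison identity. If $f$ and $\bar f$ are non-increasing and $f(t)=\bar f(t)$, differentiating $(f+\bar f)*(f-\bar f)$ gives
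$$Q[f](t)-Q[\bar f](t)=\int_0^t(f-\bar f)(u)\,\big|f'+\bar f'\big|(t-u)\,du.\tag{27}$$
This holds for smooth functions whose derivatives are $O(u^{-3/2})$ at the origin, which covers all our uses.

**Proof of Theorem 1.** For $u\le t\le T_1$, (23) gives $I(u)\le(u/t)^{1/K}I(t)$ and $\phi(t/2)\le K\phi(t)$. By convexity it also gives $t|\phi'(t)|\le K\phi(t)$. Moreover $\int_0^t\phi^3\le I(\sqrt t)+\phi(\sqrt t)I(t)$. By (22) and Lemma 5 there is thus an $\alpha\in(0,\frac12)$ with
$$Q[\phi](t)=\big(1-x+O(t^{-\alpha}+(t/T_1)^\alpha)\big)\phi(t)^2\qquad(1\le t\le T_1).$$
By (7), $Q[t^{-a}]=(1-x)t^{-2a}$. Put $r(t)=t^a\phi(t)$, and apply (27) with $\bar f(u)=r(t)u^{-a}$. The result is
$$\int_0^1\Big(\frac{r(ty)}{r(t)}-1\Big)\pi_t(y)\,dy=O\big(t^{-\alpha}+(t/T_1)^\alpha\big),\tag{28}$$
where
$$\pi_t(y)=y^{-a}\Big[\frac a{(1-y)^{1+a}}+\frac{t|\phi'(t-ty)|}{\phi(t)}\Big].$$
We have $\pi_t\ge a$, and $\pi_t(y)\le Ky^{-a}$ for $y\le\frac12$.

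We claim that for small $\kappa$ and $1/\kappa\le T\le t\le\kappa T_1$,
$$(1-K\kappa^\alpha)\min_{[\kappa T,T]}r\le r(t)\le(1+K\kappa^\alpha)\max_{[\kappa T,T]}r.\tag{29}$$
Put
$$\Theta(t)=(T/t)^\alpha+(t/\kappa T_1)^\alpha,\qquad H(t)=2-(T/t)^\alpha+(t/\kappa T_1)^\alpha,$$
and set $H=0$ before $T$. Then $H$ is non-decreasing, $H\le3$, and $H(t)-H(ty)\ge\Theta(t)/K$ for $y\le\frac12$.

Suppose that, after $T$, the function $r$ first meets $(1+\eta H)\max_{[\kappa T,T]}r$ at time $t$. The integrand in (28) is non-positive for $y\ge\kappa T/t$, and the range $[\frac14,\frac12]$ contributes at most $-\eta\Theta/K$. Since $\int_0^{\kappa T}\phi\le K\kappa T\phi(\kappa T)$, the range $y<\kappa T/t$ contributes at most $K(\kappa T/t)^{1-a}\le K\kappa^\alpha\Theta$. The right side of (28) is $O(\kappa^\alpha\Theta)$. This is impossible if $\eta$ is a large multiple of $\kappa^\alpha$.

The lower bound follows in the same way, with the barrier $(1-\eta H)\min_{[\kappa T,T]}r$ and with $r\ge0$ on the initial range. This proves (29).

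At the critical point itself, (29) shows that $r$ is bounded and that $A\doteq\liminf_{t\to\infty}r(t)$ is positive. Take times along which $r\to A$. The integrand in (28) is then dominated by $Ky^{-a}(1-y)^{-a}$, and its negative part tends to zero. So the integral of its positive part tends to zero too. By equicontinuity, $r(ty)\to A$ uniformly for $y\in[\kappa,1]$. Now (29) gives $\limsup r\le A$, and hence $r\to A$.

Return to the sequence. By continuity and (29), $r=A(1+O(\kappa^\alpha))$ on $[T,\kappa T_1]$ for a large fixed $T$ and all sufficiently late points. Since $\phi(\kappa T_1)\asymp\varepsilon$ for fixed $\kappa$, we get $T_1\asymp t_\varepsilon$.

The completely monotone functions $\phi(ut_\varepsilon)/\varepsilon$ are bounded by $K(1+u^{-a})$, so they have subsequential limits $g$. Each limit satisfies $g(u)\sim u^{-a_*}$ at the origin, and $g(\infty)=0$ by Lemma 5. Equations (21) and (24) give $\tilde g^2+\tilde g=x_*\widetilde{g^2}$, which is (9).

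Let $g_1$ and $g_2$ both solve (9), and let $0<\lambda<1$. Then $g_2(\lambda u)$ solves the same convolution equation and exceeds $g_1(u)$ near the origin. At a first meeting point their values of $Q$ would agree, contradicting (27). So $g_1(u)\le g_2(\lambda u)$. Letting $\lambda\to1$ and exchanging the two functions proves uniqueness, and with it the first half of (8).

By Lemma 6(c), every limit point $\bar\omega$ of $t_\varepsilon/\tau$ is positive and finite. Lemma 6(a) and Fatou's lemma give $\bar\omega\le\omega_*$, and clearly $\omega_*<\infty$. If $0<\omega<\omega_*$, then $x_*\omega\int e^{\omega u}g^2du<\frac14-2\eta$ for some $\eta>0$. Choose $u_0$ with $g(u_0)<\eta$. Lemma 6(b), with $T=u_0t_\varepsilon$ and rate $\omega/t_\varepsilon$, gives $\bar\omega\ge\omega$. Hence $\bar\omega=\omega_*$. ∎

**Proof of Theorem 2.** Lemma 1 gives $c>0$. Since $\theta<2$, we have $\mathcal P(u)\asymp\varepsilon u+|1-x|u^2+u^3$.

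Call a choice of times $t$, along a subsequence of the points, *intermediate* if $t\to\infty$ and $\phi(t)/\varepsilon\to\infty$. For such times (25) gives $\phi_1^2\sim\phi_2$ at $s=1/t$. By monotonicity $\phi(yt)\sim\phi(t)$ for each $y>0$.

Arguing by contradiction, there is an $L_0$ such that $\phi(t/2)\le2^{1/10}\phi(t)$ on $[L_0,T_{L_0}]$ for all late points. Hence
$$\phi(u)\le K(t/u)^{1/10}\phi(t)\qquad(u\le t\le T_{L_0}).\tag{30}$$
At intermediate times we therefore have $\phi_j(y/t)\sim\phi(t)^j$ for $j\le4$ and each $y>0$. We also have $\phi(t)\to0$ and $1/t=o(\phi(t)^3)$.

Lemma 4(c) now applies. Its cubic coefficient averages to $\gamma'''(0)/6$, by (4), so the cubic terms are exactly those of (5). Thus $\tilde D(y/t)/\phi(t)^3\to c$ for $y>0$. By (21) and Vitali's theorem the same holds inside the sector. Dominated convergence in (22) gives $D(t)\sim c\phi(t)^3$, and so
$$Q[\phi](t)\sim\mathcal P(\phi(t))\qquad\text{at intermediate times}.\tag{31}$$

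For all $t\le T_{L_0}$, (22) and (30) give $Q[\phi]\le K\mathcal P(\phi)$. Identity (27) with constant $\bar f$, together with convexity, gives $Q[\phi](t)\ge t^2\phi'(t)^2/2$. At intermediate times put
$$\varphi(y)=\frac{\phi(yt)-\phi(t)}{\sqrt{\mathcal P(\phi(t))}}.$$
Then $\varphi(1)=0$, and $|\varphi'(y)|\le Ky^{-23/20}$ on $(0,1]$. Since $Q$ is unchanged by adding constants, (31) says that $Q[\varphi](1)\to1$.

Let
$$W(t)=\frac\pi{\sqrt6}\int_{\phi(t)}^\infty\frac{du}{\sqrt{\mathcal P(u)}}.$$
At intermediate times $W(t)-W(yt)=\frac\pi{\sqrt6}\varphi(y)+o(1)$ for each $y\in(0,1)$.

Fix $\lambda>1$, and suppose that at intermediate times $W(u)-\lambda\ln u$ attains its maximum over $[1,t]$ at $u=t$. Then
$$\liminf\varphi(y)\ge\bar\varphi(y)\doteq\frac{\sqrt6\,\lambda}\pi\ln\frac1y.$$
By (27) and dominated convergence,
$$\liminf Q[\varphi](1)\ge Q[\bar\varphi](1)=\frac{6\lambda^2}{\pi^2}\int_0^1\frac{\ln(1/y)}{1-y}\,dy=\lambda^2.$$
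This is a contradiction. So there is an $L$ such that, for late points, no such maximum occurs in $[L,T_L]$. Hence $W(t)\le\lambda\ln t+O(1)$ on $[1,T_L]$. The same argument with minima gives $W(t)\ge\lambda\ln t-O(1)$ for $0<\lambda<1$.

Finally, $\tau\asymp T_L$ by Lemmas 5 and 6, and
$$W(\infty)-W(T_L)\le K\int_0^{L\varepsilon}\frac{du}{\sqrt{\varepsilon u}}=O(1).$$
Letting $\lambda\to1$ proves both relations in (10). If $1-x=o(\sqrt\varepsilon)$, substitute $u=y\sqrt{\varepsilon/c}$ and use
$$\int_0^\infty\frac{dy}{\sqrt{y+y^3}}=\frac{\Gamma(\frac14)^2}{2\sqrt\pi}.$$
This gives (11). ∎

## Acknowledgments

Several tools are borrowed. The gradient bound in Lemma 3 is a discrete Bakry–Émery estimate, and the time reversal there is the forward–backward martingale device of Lyons and Zheng. Representing a memory kernel by a bath of linear modes goes back to Ford, Kac and Mazur, and to Zwanzig. The bound $\mu\ge\frac12$ in Lemma 1 is Lopatto's [12].
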